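# Sharp Fiber and Entry Sampling Thresholds for Generic Low-Rank Tensor Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic algorithms for the canonical polyadic decomposition (CPD) read random fibers or random entries of a large tensor. We determine how much of a noise-free tensor with generic factors must be read before those factors are uniquely determined. For $I\times\cdots\times I$ tensors of fixed order $N\ge3$, as $I\to\infty$, we find the sharp threshold of both schemes at every rank $F\le I^{N-1}/N$. Asymptotically, this is the whole identifiable range. The threshold for fibers is the point where they cover as many entries as there are unknowns. For $F=o(\sqrt I)$, exactly $F$ fibers per mode suffice. Entries face only one further obstruction, namely a slice with fewer than $F$ samples. The thresholds rest on a polynomial-time criterion for arbitrary sampling patterns. It gives the largest generically identifiable rank up to an additive error of the sum of the dimensions. These results concern identifiability. For the block-randomized algorithm BrasCPD run on such a fiber sample, we prove local linear convergence only.

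**Index Terms:** Canonical polyadic decomposition, fiber sampling, tensor completion, identifiability, matroid packing.

## I. Introduction

The *canonical polyadic decomposition* (CPD) writes a tensor as a sum of rank-one terms. Its usefulness in chemometrics, imaging and statistical learning comes from the uniqueness of these terms, which persists even when the rank far exceeds the dimensions [2].

A large dense tensor is expensive to read even once, so scalable algorithms sample it. Some draw individual entries [3]. Others draw *fibers* [4]. In particular, the BrasCPD algorithm of Fu, Ibrahim, Wai, Gao and Huang [1] repeatedly draws a random mode and a few random fibers of that mode. The analysis in [1] concerns stationary points. The experiments measure something else: the error in the true factors against the number of sampled entries. This raises two questions. How many samples does it take to determine the factors? And does sampling whole fibers gain or lose information, compared with sampling entries?

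For matrices, $F$ rows and $F$ columns determine a generic matrix of rank $F$ [5]. For tensors, guarantees are available for fibers of a single mode and for designed patterns [6]–[8]. The sharp threshold for random entries is known at constant rank [10]. To our knowledge, no sharp threshold was known for either random scheme at growing rank.

**Contributions.** All results assume noise-free data, generic real factors and order $N\ge3$. The thresholds are for cubical tensors, with $N$ fixed and $I\to\infty$.

- **A Criterion for Arbitrary Patterns.** Let $d$ be the number of parameters of one rank-one term. A pattern that identifies rank $F$ must contain $F$ disjoint sets, each of which determines a positive rank-one tensor. Under two further conditions, both necessary for $F\ge2$, we show that $F+d$ such sets suffice. The additive term cannot be reduced to $o(d)$.

- **The Threshold for Fibers.** For every $F\le I^{N-1}/N$, random fibers attain the parameter count up to a factor $1+o(1)$. If $F=o(I^{N-1})$, this means $(1+o(1))F$ fibers per mode. If $F=o(\sqrt I)$, the answer is exactly $F$.

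- **The Threshold for Entries.** We also find the threshold for random entries over the same range of ranks. Fibers need fewer observed entries below an explicit rank of order $\log I$. Above it, the two schemes are asymptotically equivalent.

We do not give a polynomial-time algorithm that finds the factors at these thresholds. We show that BrasCPD converges linearly to them from a nearby start.

**Notation.** We write $[I]=\{1,\dots,I\}$. The symbols $\circ$ and $\circledast$ denote the outer and entrywise products, and $e_f$ is the $f$th unit vector. Logarithms are natural. "With high probability" (w.h.p.) means with probability tending to one as $I\to\infty$.

## II. Background

### A. Tensors and CPD

Let $\mathcal G=[I_1]\times\cdots\times[I_N]$, with $N\ge3$ and all $I_n\ge2$. Factors $\theta=(A_{(1)},\dots,A_{(N)})$, where $A_{(n)}\in\mathbb R^{I_n\times F}$, define the tensor
$$[\![\theta]\!]=\sum_{f=1}^F A_{(1)}(:,f)\circ\cdots\circ A_{(N)}(:,f).$$
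Each term has
$$d=I_1+\cdots+I_N-N+1$$
free parameters.

We call a pattern $\Omega\subseteq\mathcal G$ **$F$-identifying** if the following holds for Lebesgue-almost every $\theta$. Every real $\theta'$ with $F$ columns such that $[\![\theta']\!]=[\![\theta]\!]$ on $\Omega$ has the same rank-one terms as $\theta$, up to order. The sample then determines the whole tensor and its CPD. Enlarging $\Omega$ preserves this property.

### B. Fibers and Stochastic Optimization

A mode-$n$ fiber $t$ is obtained by fixing every index except the $n$th. We write $(t,l)$ for its $l$th entry. Its values in $[\![\theta]\!]$ are $A_{(n)}h_t$, where $h_t\in\mathbb R^F$ is the entrywise product of the rows that $t$ selects in the other factors. Given the data fiber $x_t$, a BrasCPD step with batch size one is
$$A_{(n)}\leftarrow \mathrm{Proj}_n\big(A_{(n)}-\alpha\,(A_{(n)}h_t-x_t)h_t^{\top}\big),\tag{1}$$
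where $\mathrm{Proj}_n$ projects onto the constraint set of mode $n$.

### C. Identifiability from Sampled Data

Sørensen and De Lathauwer [6] give algebraic recovery conditions for fibers of one mode. The methods in [7], [8] choose the pattern so that it contains decomposable subtensors or densely sampled slices. These works provide efficient algorithms, but they use structure that a small random sample from all modes need not have.

For random entries, Ashraphijuo and Wang [9] obtain a bound of order $I^2\max\{F,\log I\}$. Hamaguchi and Tanigawa [10] prove that $I\log I+(F+o(1))I\log\log I$ entries suffice for constant $F$. Their result is finer than ours in that case. It builds on the rigidity framework of [11]. Rank-one completion is treated in [12].

For fully observed tensors, Blomenhofer and Casarotti [13] obtain nearly optimal rank bounds through a stationarity argument, related to earlier work of Ådlandsvik [14]. They require a symmetry group that acts irreducibly, and missing entries destroy that symmetry. Our starting point is their argument, applied with the rescaling symmetry that survives on every pattern.

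## III. Proposed Criterion

### A. Basic Idea: Packing Rank-One Patterns

Call an array *additive* if it has the form $\phi(i_1,\dots,i_N)=\sum_n\alpha_n(i_n)$. Over any field, the additive arrays form a space of dimension $d$. The real ones are the logarithms of the positive rank-one tensors.

For $S\subseteq\mathcal G$, let $r(S)$ be the dimension of the space of their restrictions to $S$. This is the rank of the $0/1$ incidence matrix between the entries of $S$ and their indices. Let $r_2(S)$ be the rank of the same matrix over $\mathbb F_2$. We use three notions.

- A *base* is a set $S$ of $d$ entries with $r(S)=d$.
- The *packing number* $\tau(\Omega)$ is the largest number of disjoint bases in $\Omega$.
- $\Omega$ is *connected* if it has no partition into nonempty sets with $r(\Omega_1)+r(\Omega_2)=r(\Omega)$.

**Fact 1** (Edmonds [16]). *For $k\ge1$, we have $\tau(\Omega)\ge k$ if and only if $|\Omega\setminus S|\ge k(d-r(S))$ for all $S\subseteq\Omega$. The packing number can be computed in polynomial time.*

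Let $\rho_k(\Omega)$ be the maximum rank of the Jacobian of $\theta\mapsto[\![\theta]\!]|_\Omega$, for factors with $k$ columns. This rank is attained at almost every $\theta$. Each term contributes at most $r(S)$ dimensions on a subset $S$, so
$$\rho_k(\Omega)\le\min_{S\subseteq\Omega}\big\{k\,r(S)+|\Omega\setminus S|\big\}.\tag{2}$$
The right side is the rank function of a matroid union; see [17] for a study of this comparison. Equality can fail, but only for a limited number of ranks.

**Theorem 1.** *For every $\Omega$, equality holds in (2) for all $k\ge1$, with at most $d$ exceptions.*

The proof is in Appendix A.

### B. General Rank

**Theorem 2.** *Let $F\ge2$ and $\Omega\subseteq\mathcal G$.*

*(a) If $\Omega$ is $F$-identifying, then $\Omega$ is connected, $r_2(\Omega)=d$, and $\tau(\Omega)\ge F$.*

*(b) If $\Omega$ is connected, $r_2(\Omega)=d$, and $\tau(\Omega)\ge F+d$, then $\Omega$ is $F$-identifying.*

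Connectedness and $r_2$ can be checked by Gaussian elimination. For $F\gg d$, the necessary and sufficient conditions agree asymptotically. For fibers, they give a guarantee that holds wherever the fibers lie.

**Corollary 1.** *Any pattern that contains at least $N(F+d)$ fibers of each mode is $F$-identifying.*

Both proofs are in Appendix B.

**Remark 1.** The additive term has the right order. In an $I\times I\times I$ tensor, take $\Omega=\{i_1=1\}\cup\{i_3=1\}$. This is a union of at least $I$ fibers of each mode. By Lemma 4 below, it is connected, $r_2(\Omega)=d$, and $\tau(\Omega)\ge\lfloor I/3\rfloor$. However, its entries form a $(2I-1)\times I$ matrix of rank at most $F$. Hence $\rho_2(\Omega)\le6I-6<2d$, and $\Omega$ does not even identify rank two.

## IV. Sampling Thresholds

### A. Fiber Sampling

Call a family of fibers *scattered* if, for each $n$, the fibers of modes other than $n$ have pairwise distinct $n$th indices. No two such fibers meet.

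**Theorem 3.** *A scattered family of $F$ fibers per mode is $F$-identifying. If $\sum_n I_n>(N-1)F$, no family of $F-1$ fibers per mode is $F$-identifying.*

The proof is in Appendix C. By a union bound, $F$ uniformly random fibers per mode are scattered with probability at least $1-N^3F^2/(2\min_n I_n)$.

For example, a generic $2000\times2000\times2000$ tensor of rank $100$ has $599{,}800$ parameters. It is determined by $300$ scattered fibers, which contain $600{,}000$ of its eight billion entries.

At higher ranks the fibers overlap. For the rest of this section, let all $I_n=I$, put $J=I^{N-1}$, and fix $N$ and $\varepsilon\in(0,1)$. The rank $F=F(I)$ is arbitrary subject to $1\le F\le J/N$. No rank above $I^N/d=(1+o(1))J/N$ is identifiable, even from the full tensor.

**Theorem 4.** *Draw $m$ distinct fibers uniformly in each mode, independently across modes. Let*
$$m_*=J\Big[1-\big(1-NF/J\big)^{1/N}\Big].$$
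*If $m\ge(1+\varepsilon)m_*$, their union is $F$-identifying w.h.p. If $m\le(1-\varepsilon)m_*$, then w.h.p. it is not.*

At $m=m_*$, the expected number of covered entries is $NIF=(1+o(1))Fd$. When $F=o(J)$, we have $m_*=(1+o(1))F$. The proof is in Appendix D.

### B. Entry Sampling

Put $h(a,b)=a-b+b\log(b/a)$. Let $\lambda>F$ be the solution of $h(\lambda,F)=\log I$.

**Theorem 5.** *Draw $M$ distinct entries uniformly. Let*
$$M_*=I\max\{NF,\lambda\}.$$
*If $M\ge(1+\varepsilon)M_*$, the sample is $F$-identifying w.h.p. If $M\le(1-\varepsilon)M_*$, then w.h.p. it is not.*

The proof is in Appendix E. Its outline comes from work on the rigidity of random graphs [18], [19]: find a large complete piece in the closure of the sample, and then extend it. An analogous threshold with two regimes appears in [19]. Here the complete piece is supplied by the argument behind Theorem 1.

**Remark 2.** We have $M_*=NIF$ exactly when $F\ge\log I/(N-1-\log N)$. In that range the two schemes need asymptotically the same number of entries. For $F=o(\log I)$, fibers save a factor of $(1+o(1))\log I/(NF)$.

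Below either threshold, the proofs give $\rho_F<Fd$. Competing factors then exist arbitrarily close to the true ones. Nonnegativity constraints therefore cannot lower the thresholds for generic positive factors.

## V. Convergence on a Fixed Sample

Suppose that a pool of fibers $\mathcal F_1,\dots,\mathcal F_N$ is read once, with each $\mathcal F_n$ nonempty. Run (1) with $n$ uniform in $[N]$ and $t$ uniform in $\mathcal F_n$. Let the constraints require each column of $A_{(n)}$ to lie in a closed convex cone containing the true columns. This covers the unconstrained and nonnegative cases.

**Proposition 1.** *Let the pool be $F$-identifying. For almost every ground truth $\theta^\natural$, there are $c,\alpha_0>0$ with the following property. For each $\delta>0$ and each constant stepsize $0<\alpha\le\alpha_0$, the iterates from any feasible start sufficiently close to $\theta^\natural$ converge to a rescaling of $\theta^\natural$ with probability at least $1-\delta$. On that event, the error after $s$ steps is $O((1-c\alpha/2)^s)$.*

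The proof, a standard local argument, is in Appendix F. We do not bound $c$ or the size of the neighborhood in terms of $I$ and $F$.

## VI. Conclusion

Generic identifiability of the CPD from a sample is governed, up to an additive term $d$ in the rank, by a packing problem for rank-one patterns. For cubical tensors of fixed order, this leads to sharp thresholds for random fibers and random entries across the identifiable range. In particular, the sampling scheme of BrasCPD asymptotically attains the parameter count at every rank in that range. Efficient global recovery and stability under noise at these thresholds remain open.

## Appendix A: Proof of Theorem 1

Ranks of Jacobians may be computed over $\mathbb C$. Let $\mathbb T$ be the group of complex rank-one tensors with no zero entry. Let $L\subseteq\mathbb C^\Omega$ be the space of restricted additive arrays, and put $T_z=z\circledast L$ for $z\in\mathbb T$. At factors whose terms are $x=(x_1,\dots,x_k)\in\mathbb T^k$, the range of the Jacobian is
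$$W(x)=T_{x_1}+\cdots+T_{x_k}.$$

Call a tuple *regular* if every subtuple of every length $j$ has $\dim W=\rho_j$. The regular tuples form a dense Zariski-open set.

Put $\rho_0=0$ and $g_k=\rho_k-\rho_{k-1}$. If $x$ has length $k-1$ and $(x,z)$ is regular, then
$$g_k=\dim T_z-\dim\big(T_z\cap W(x)\big).\tag{3}$$
Hence $r(\Omega)=g_1\ge g_2\ge\cdots\ge0$. At most $d$ of these inequalities between consecutive terms are strict. Theorem 1 therefore follows from the next lemma.

**Lemma 1.** *If $g_k=g_{k+1}$, then equality holds in (2).*

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. The first step is the exchange argument of [13]. Take a regular tuple $(x,x',z)$, where $x$ and $x'$ have length $k-1$. By (3) and the hypothesis, the intersection of $T_z$ with $W$ of any $k-1$ points of $(x,x')$ does not grow when one more such point is added. Replacing the points one at a time gives
$$T_z\cap W(x)=T_z\cap W(x').$$

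Fix this $(x,z)$. The identity holds for a dense open set of $x'$. Since $W$ is continuous on regular tuples, it follows that
$$T_z\cap W(x)\subseteq U:=\bigcap_{x'\in\mathbb T^{k-1}\text{ regular}}W(x').$$

Multiplying every point of $x'$ by $y\in\mathbb T$ preserves regularity and multiplies $W(x')$ by $y$. Thus $y\circledast U=U$. The restrictions of the elements of $\mathbb T$ span $\mathbb C^\Omega$, so $U$ is invariant under all diagonal matrices. Therefore $U$ consists of all vectors that vanish on some set $S\subseteq\Omega$.

Since $U\subseteq W(x)$, we have $T_z\cap W(x)=T_z\cap U$. By (3), $g_k(\Omega)$ is the dimension of the restriction of $T_z$ to $S$, which is $r(S)$.

Restriction to $S$ has kernel $U$, and $U$ lies in $W$ of every regular tuple of length $k-1$ or $k$. Hence
$$\rho_j(S)=\rho_j(\Omega)-|\Omega\setminus S|\qquad(j=k-1,\,k).$$
It follows that $g_k(S)=g_k(\Omega)=r(S)=g_1(S)$. Monotonicity gives $\rho_k(S)=k\,r(S)$. Thus $\rho_k(\Omega)=k\,r(S)+|\Omega\setminus S|$. ∎

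We will use this in the following form.

**Lemma 2.** *Suppose that $|\Omega\setminus S|\ge K(r(\Omega)-r(S))$ for all $S\subseteq\Omega$. If $j\le K$ and $\rho_j(\Omega)<j\,r(\Omega)$, then*
$$K\le j+d-2\qquad\text{and}\qquad K\,r(\Omega)-\rho_K(\Omega)>(K-j)^2/2.$$

*Proof.* Write $r=r(\Omega)$. For $j\le i\le K$, the right side of (2) at rank $i$ equals $ir$, whereas $\rho_i<ir$. Lemma 1 gives $g_{i+1}<g_i$. Also $g_j\le r-1$. Hence
$$r-g_{j+a}\ge a+1\qquad(0\le a\le K+1-j).$$
The last value of $a$ gives the first claim, because $g_{K+1}\ge0$ and $r\le d$. Summing over $a\le K-j$ gives the second. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

### A. Preliminaries

As in [10], [11], we pass from local to global uniqueness through the following theorem, stated here for cones.

**Fact 2** (Massarenti and Mella [15, Thm. 1.5]). *Let $V$ be an irreducible closed complex cone of dimension $d$ that spans its ambient space. Suppose that the Gauss map of its projectivization, which sends a point to its tangent space, is generically finite. Suppose also that the sums of $F+1$ points of $V$ form a set of dimension $(F+1)d$. Then a general sum of $F$ points of $V$ has only one such expression, up to order.*

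The conclusion also excludes degenerate competing tuples. Indeed, addition is generically finite on the irreducible variety $V^F$, so the preimage of a general sum avoids any prescribed proper subvariety.

**Lemma 3.** *Let $F\ge1$. If $\Omega$ is connected, $r_2(\Omega)=d$, and $\rho_{F+1}(\Omega)=(F+1)d$, then $\Omega$ is $F$-identifying.*

*Proof.* Let $V$ be the Zariski closure of $\mathbb T|_\Omega$. It is an irreducible cone of dimension $d$ that spans $\mathbb C^\Omega$. It contains the restriction of every rank-one tensor. Its tangent space at a point $z$ of the open orbit $\mathbb T|_\Omega$ is $T_z$.

Suppose that $T_z=T_{z'}$. Then $y=z'/z$ satisfies $y\circledast L=L$. Every polynomial in $y$ maps $L$ into itself, including the indicator of a level set of $y$ in $\Omega$. Thus $L$ splits as a direct sum over this level set and its complement. Connectedness forces $y$ to be constant on $\Omega$. The Gauss map is therefore generically injective, and Fact 2 applies.

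The exceptional factors lie in a proper algebraic set, whose real points have measure zero. So for almost every $\theta$, the terms of any competitor can be ordered so that $x'_f=x_f$ on $\Omega$.

We may assume that $x_f$ has no zero entry. Every index occurs in $\Omega$, since $r(\Omega)=d$. Hence $x'_f$ has no zero entry either. Now $\log|x'_f/x_f|$ is additive over $\mathbb R$, and the sign pattern of $x'_f/x_f$ is additive over $\mathbb F_2$. Both vanish on $\Omega$. Since $r(\Omega)=r_2(\Omega)=d$, both vanish everywhere. ∎

### B. Proof of Theorem 2

For (b), apply Lemma 2 with $K=F+d$ and $j=F+1$. The inequality $K\le j+d-2$ fails, so $\rho_{F+1}=(F+1)d$. Lemma 3 finishes the proof.

For (a), we check the three conditions in turn.

*Packing.* Near almost every $\theta$, the competitors form a manifold of dimension $F\sum_nI_n-\rho_F$, by the constant rank theorem. Rescalings account for only $F(N-1)$ dimensions. Thus identifiability forces $\rho_F=Fd$. Then (2) and Fact 1 give $\tau\ge F$. This part also holds for $F=1$.

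*Signs.* If $r_2(\Omega)<d$, some nonzero additive array $\phi$ over $\mathbb F_2$ vanishes on $\Omega$. Multiplying $x_1$ by $(-1)^\phi$ changes that term without changing the sample.

*Connectedness.* Suppose that $L$ splits over $\Omega_1$ and $\Omega_2$. Take positive factors for which $x_1$ and $x_2$ differ in every entry. Such factors have positive measure. Some additive $\phi$ equals $\log x_1$ on $\Omega_1$ and $\log x_2$ on $\Omega_2$. The rank-one tensors $e^\phi$ and $x_1\circledast x_2\circledast e^{-\phi}$ sum to $x_1+x_2$ on $\Omega$, and $e^\phi\notin\{x_1,x_2\}$. So $\Omega$ is not $F$-identifying. ∎

### C. Proof of Corollary 1

Let $\Omega$ be the union of sets $\mathcal F_n$ of mode-$n$ fibers. Give each entry of $\Omega$ a weight $w$ equal to the reciprocal of the number of these fibers through it. Thus $1/N\le w\le1$.

**Lemma 4.** *Suppose that every $|\mathcal F_n|\ge2$. Then $\Omega$ is connected and $r_2(\Omega)=d$. Moreover, $\tau(\Omega)\ge k$ provided that $|\Omega|\ge kd$ and*
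$$\sum_{t\in\mathcal F_n}\ \sum_{l\notin P_t}w(t,l)\ \ge\ k(|\mathcal P|-1)\tag{4}$$
*for every $n$, every partition $\mathcal P$ of $[I_n]$, and every choice of classes $P_t\in\mathcal P$. In particular, $\tau(\Omega)\ge\lfloor\min_n|\mathcal F_n|/N\rfloor$.*

*Proof.* Over any field, an additive array that is constant on a mode-$n$ fiber has constant $\alpha_n$. An additive array vanishing on $\Omega$ is therefore zero. This gives $r_2(\Omega)=d$.

Suppose that the indicator $y$ of a subset of $\Omega$ satisfies $y\circledast L\subseteq L$. Take distinct $t,t'\in\mathcal F_n$. Let $\phi$ be the indicator of a slice that contains $t$ and misses $t'$. For any element of $L$, the difference of its values at $(t,l)$ and $(t',l)$ does not depend on $l$. Applied to $y\circledast\phi$, this shows that $y$ is constant on $t$. This holds in every mode, and $y=y\circledast\mathbf 1\in L$. Hence $y$ is constant, and $\Omega$ is connected.

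We next verify Fact 1. The case $S=\emptyset$ is the hypothesis $|\Omega|\ge kd$. Otherwise, let $\Lambda$ be the space of additive arrays that vanish on $S$. It has dimension $d-r(S)$ and contains no nonzero constant.

Define a partition $\mathcal P_n$ by putting $l,l'$ together when $\alpha_n(l)=\alpha_n(l')$ for every member of $\Lambda$. Then
$$d-r(S)\le\sum_n(|\mathcal P_n|-1).$$
The set $S$ meets each mode-$n$ fiber $t$ within a single class $P_t$. Summing (4) over $n$ gives $|\Omega\setminus S|\ge k(d-r(S))$.

The last assertion follows from $w\ge1/N$, $I_n-|P_t|\ge|\mathcal P|-1$ and $|\Omega|\ge\sum_n|\mathcal F_n|I_n/N$. ∎

Corollary 1 follows from Lemma 4 and the proof of Theorem 2(b), which also applies when $F=1$.

## Appendix C: Proof of Theorem 3

With $F-1$ fibers per mode, $|\Omega|\le(F-1)\sum_nI_n<Fd$. This proves the second assertion.

*Reduction to a small tensor.* Each fiber $t$ selects $N-1$ rows of the factors. Denote this tuple of vectors by $v_t$. Because the family is scattered, all the selected rows are distinct variables.

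The observed mode-$n$ fibers form the matrix $A_{(n)}H_n$, where $H_n$ has columns $h_t$. This matrix has rank $F$ for almost every $\theta$. Hence any competitor has $A'_{(n)}=A_{(n)}R_n$ with $R_n$ invertible.

Put $D=\sum_fe_f\circ\cdots\circ e_f$ and $D'=[\![R_1,\dots,R_N]\!]$. Agreement on a mode-$n$ fiber $t$ means
$$(D'-D)(v_t)=0,\tag{5}$$
where the tensor is contracted with $v_t$ in every mode except $n$.

*All fibers but one leave finitely many solutions.* Let $\mathcal O$ be the orbit of $D$ under $GL_F(\mathbb C)^N$. Let $t_*$ be the last fiber of mode $N$, and put $v'=(v_t)_{t\ne t_*}$. Consider the map
$$\Psi(D',v')=\big((D'(v_t))_{t\ne t_*},\ v'\big),\qquad D'\in\mathcal O.$$

We exhibit a point at which its differential is injective. Take $D'=D$. For the $f$th fiber of a mode $n<N$, let all vectors be $e_f$. For the $f$th fiber of mode $N$, where $f<F$, let all vectors be $e_f+e_F$.

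A tangent vector $\Delta$ to $\mathcal O$ at $D$ is supported on positions that differ from some $(f,\dots,f)$ in at most one index. Suppose that all its contractions vanish. The fibers of modes $n<N$ leave only the entries $u_{f,l}=\Delta(f,\dots,f,l)$, and they give $u_{f,f}=0$. The remaining fibers give
$$u_{f,l}+u_{F,l}=0\qquad(f<F,\ l\le F).$$
Taking $l=f$ shows that $u_{F,f}=0$ for every $f$. Hence $u=0$ and $\Delta=0$.

The domain of $\Psi$ is irreducible. Therefore the whole level set of $\Psi$ through a general point is finite. Changes of basis preserve this property and act transitively on $\mathcal O$. So for almost every $v'$, only finitely many $D'\in\mathcal O$ satisfy (5) for all $t\ne t_*$.

*The last fiber removes the rest.* For each such $D'\ne D$, the polynomial map $v_{t_*}\mapsto(D'-D)(v_{t_*})$ is nonzero. Almost every $v_{t_*}$ thus excludes all of them. The exceptional set is semialgebraic, so Fubini's theorem gives $D'=D$ for almost every $\theta$. The decomposition of $D$ into $F$ terms is unique, trivially for $F=1$ and by Kruskal's theorem otherwise [2]. Hence $\theta'$ has the same terms as $\theta$. ∎

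## Appendix D: Proof of Theorem 4

By passing to subsequences, we may assume that $F/J$ converges. We first prove sufficiency. Since $m_*\ge F$, Theorem 3 covers $F\le I^{1/3}$. Assume from now on that $F>I^{1/3}$.

Keep each fiber independently with probability $p=(1+\varepsilon/2)m_*/J$. W.h.p. each mode has $(1+o(1))pJ\le m$ fibers, so it suffices to treat this model. The mean weight of an entry on a given sampled fiber is
$$q=\mathbb E\,\frac1{1+\mathrm{Bin}(N-1,p)}=\frac{1-(1-p)^N}{Np}\ge\frac1N.$$
The quantity $pJq$ is strictly increasing in $p$ and equals $F$ at $p=m_*/J$. Whether $p$ tends to zero or to a positive limit, it follows that $pJq\ge(1+4\eta)F$ for some constant $\eta>0$ and all large $I$. Put $k=\lceil(1+\eta)F\rceil$.

### A. The Sample Contains $k$ Disjoint Bases

Condition on $\mathcal F_n$, and write $\mu=|\mathcal F_n|$. We claim that for each fixed $\zeta>0$, w.h.p.,
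$$\sum_t w(t,l)\ge(q-\zeta)\mu\quad\text{for all }l,\tag{6}$$
$$\sum_t\sum_{l\in P_t}(w(t,l)-q)\le\zeta\mu I\quad\text{for all }\mathcal P\text{ and }(P_t).\tag{7}$$

*Case $p\to0$.* Here $q\to1$, so (7) follows from $w\le1$. For (6), we use the Chernoff bound $\Pr(Z\ge R)\le2^{-R}$. It holds for a sum $Z$ of independent $[0,1]$ variables whenever $R\ge6\,\mathbb EZ$.

For a fiber $t'$ of another mode, let $c_{t'}$ be the number of members of $\mathcal F_n$ that it meets. This count is $\mathrm{Bin}(I,p)$. We may therefore assume that all $c_{t'}\le b:=6pI+\log^2I$.

The sum $\sum_t(1-w(t,l))$ is at most the sum of $c_{t'}$ over the sampled fibers $t'$ contained in the slice $i_n=l$. The latter sum has mean $(N-1)p\mu=o(\mu)$. It exceeds $\zeta\mu$ with probability at most $2^{-\zeta\mu/b}$. Since $\mu/b\ge I^{1/4}$ for large $I$, a union bound proves (6).

*Case $p\to p_0>0$.* The sum in (6) depends on $(N-1)I^{N-2}$ independent choices. Each changes it by at most $I$. By McDiarmid's inequality, it deviates from $q\mu$ by more than $\zeta\mu$ with probability $\exp(-\Omega(I^{N-2}))$. This proves (6) and the matching upper bound.

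The $\mu\times I$ matrix $\Xi=(w(t,l)-q)$ has independent centered columns, and its entries are bounded by one. Two entries of a column are independent unless their fibers differ in at most one index. Its spectral norm therefore satisfies
$$\mathbb E\|\Xi\|_2^4\le\mathbb E\|\Xi^\top\Xi\|_F^2\le I\mu^2+N\mu I^3=o(\mu^2I^2).$$
Group the fibers by their class $P_t$ and apply the Cauchy–Schwarz inequality. The left side of (7) is at most $\|\Xi\|_2\sqrt{\mu I}$, which proves (7).

*Verification of (4).* Let $P^*$ be a largest class of $\mathcal P$, and put $u=I-|P^*|\ge|\mathcal P|-1$.

If $u\ge I/(2N)$, then (6) and (7) bound the left side of (4) from below by
$$q\mu u-2\zeta\mu I\ge(q-4N\zeta)\mu u.$$

If $u<I/(2N)$, then any fiber with $P_t\ne P^*$ satisfies
$$\sum_{l\notin P_t}w(t,l)\ge|P^*|/N>u\ge\sum_{l\notin P^*}w(t,l).$$
So we may replace every $P_t$ by $P^*$. Then (6) gives the lower bound $(q-\zeta)\mu u$.

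For small $\zeta$ and large $I$, we have $(q-4N\zeta)\mu\ge k$. Thus (4) holds. Summing (6) over all indices and modes also gives $|\Omega|\ge NIk\ge kd$. By Lemma 4, $\tau(\Omega)\ge k$ w.h.p.

### B. The Jacobian at Rank $k$ Is Almost Full

In each mode, list $k$ of the sampled fibers in random order, as $t_{1,n},\dots,t_{k,n}$. Let $K_{f,n}$ be the set of $n$th indices of the fibers $t_{f,n'}$ with $n'\ne n$. Take the $f$th column of $A_{(n)}$ to be the indicator of $K_{f,n}$.

At this point, the Jacobian column for the variable $A_{(n)}(l,f)$ is the indicator of
$$\{i\in\Omega:\ i_n=l,\ \ i_{n'}\in K_{f,n'}\text{ for all }n'\ne n\}.$$
It equals one at the entry $(t_{f,n},l)$. Call the column *clean* if every other column vanishes at that entry. The clean columns are linearly independent.

Fix $(f,n)$. A column of term $f'$ and mode $n'$ can spoil cleanness in three ways.

- If $n'=n$, then $f'\ne f$, and all $N-1$ indices of $t_{f,n}$ lie in the sets $K_{f',\cdot}$. This has probability $O(I^{-(N-1)})$ and affects $I$ values of $l$.
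- If $n'\ne n$ and $f'\ne f$, then $N-2$ specified indices lie in those sets, and $l\in K_{f',n}$. This has probability $O(I^{-(N-2)})$ and affects fewer than $N$ values of $l$.
- If $n'\ne n$ and $f'=f$, then fewer than $N$ values of $l$ are affected.

There are $kNI\ge kd$ columns. The expected number that are not clean is $O(k+k^2/I^{N-2})=o(F^2)$. By Markov's inequality, $kd-\rho_k(\Omega)=o(F^2)$ w.h.p.

### C. Completing the Proof

If $\rho_{F+1}<(F+1)d$, then Lemma 2 and Part A give
$$kd-\rho_k>(k-F-1)^2/2=(\eta^2/2+o(1))F^2.$$
This contradicts Part B. Lemmas 3 and 4 now prove sufficiency.

For necessity, it is enough to show that $|\Omega|<Fd$. If $F=o(J)$, this follows from $|\Omega|\le NIm$. Otherwise, embed the sample w.h.p. in the independent model with $p=(1-\varepsilon/2)m_*/J$. The two-sided form of (6) shows that this model covers $(1+o(1))NI\,pJq$ entries. This is less than $Fd$ for large $I$. ∎

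## Appendix E: Proof of Theorem 5

The function $h(a,b)$ is homogeneous of degree one. For $a\ge b$, it increases in $a$, decreases in $b$, and is at most $a$. In particular, $\lambda\ge\log I$.

Again we may assume that $F/J$ converges. Parts A–D prove sufficiency when $F=o(J)$. There we use $M$ independent uniform draws $\xi_1,\dots,\xi_M$, which can only make the sample smaller. Put $k=F+1$, and note that $M/d\to\infty$.

### A. Preliminaries

The function $\rho_k$ is the rank function of the rows of one generic Jacobian. Let $\mathrm{cl}_k(S)$ be the set of entries whose rows lie in the span of the rows of $S$.

A *flat* is a set of the form $\mathrm{cl}_1(S)$. Equivalently, it is the common zero set of a space of additive arrays. A *box* is a product of index sets. Write $\pi(Q)=|Q|/|\mathcal G|$, and call $Q$ *large* if $\pi(Q)=1-o(1)$.

**Lemma 5.** *Every set $C=\mathrm{cl}_k(C)$ contains a flat $Q(C)$ with $|C\setminus Q(C)|\le(k+d)d$.*

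*Proof.* Put $K=k+d$, and let $S\subseteq C$ minimize $K\,r(S)+|C\setminus S|$. Comparison with $C$ gives $|C\setminus S|\le Kd$. Comparison with subsets of $S$ shows that $S$ satisfies the hypothesis of Lemma 2. Hence $\rho_k(S)=k\,r(S)$. For $Q=\mathrm{cl}_1(S)$, we obtain $\rho_k(Q)\le k\,r(Q)=\rho_k(S)$. Thus $S\subseteq Q\subseteq C$. ∎

We fix one choice of $Q(C)$ for each $C$. We also need two observations, which hold for flats over $\mathbb F_2$ as well.

First, *a large flat $Q$ contains a large box.* Form the partitions $\mathcal P_n$ of Lemma 4 with $S=Q$. The flat meets each mode-$n$ fiber within one class, so some class has at least $\pi(Q)I$ elements. The product of these classes is large, so it meets $Q$. Every additive array vanishing on $Q$ is constant on this box, and hence zero there.

Second, *flats have VC dimension at most $d$*, because a shattered set is independent. Their symmetric differences have VC dimension $O(d)$. We use two standard facts about classes of VC dimension $O(d)$ [21, Sec. 8.3]. Empirical frequencies converge uniformly in probability when $M/d\to\infty$. For fixed $\eta>0$, there is an $\eta$-net of size $e^{O(d)}$ for the distance $\pi(Q\triangle Q')$.

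### B. The Closure of the Sample Contains a Large Box

For $Q\subseteq\mathcal G$, define the nullity
$$\nu(Q)=\#\{j:\xi_j\in Q\}-\rho_k(\Omega\cap Q).$$
Since $M\ge(1+\varepsilon)NIF$ and $M/I\to\infty$, we have $\nu(\mathcal G)\ge M-kd\ge cM$ for a constant $c>0$.

Exposing the draws in order gives
$$\nu(Q)\le\sum_j\mathbf 1\{\xi_j\in Q\cap\mathrm{cl}_k(\xi_1,\dots,\xi_{j-1})\},$$
with equality for $Q=\mathcal G$. By symmetry under permutations of the indices, all entries are equally likely to lie in this closure. Hence, for every fixed $Q$,
$$\mathbb E\,\nu(Q)\le\pi(Q)\,\mathbb E\,\nu(\mathcal G).\tag{8}$$

Changing one draw changes $\nu(Q)$ by at most one. By McDiarmid's inequality, a deviation of $\eta M$ from the mean has probability at most $2e^{-2\eta^2M}$. Also, $|\nu(Q)-\nu(Q')|$ is at most the number of draws in $Q\triangle Q'$. Take a union bound over an $\eta$-net, and use uniform convergence for the symmetric differences. Since $\eta$ is arbitrary, we obtain w.h.p.
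$$\sup_{Q\text{ flat}}|\nu(Q)-\mathbb E\,\nu(Q)|=o(M).\tag{9}$$

Now let $C=\mathrm{cl}_k(\Omega)$, and let $C_j$ be the closure of all draws except the $j$th. Call $j$ *redundant* if $\xi_j\in C_j$. In that case $C_j=C$. Since $\xi_j$ is independent of $C_j$, Lemma 5 gives
$$\Pr\big(j\text{ is redundant and }\xi_j\notin Q(C)\big)\le(k+d)d/I^N=o(1).$$
Here we used $N\ge3$ and $F=o(J)$.

Deleting a nonredundant draw leaves the nullity unchanged. Deleting any other draw lowers it by at most one. So w.h.p. $\nu(Q(C))\ge\nu(\mathcal G)-o(M)$. Together with (8) and (9), this yields
$$\big(1-\pi(Q(C))\big)\,cM\le o(M).$$
Thus $Q(C)$ is large, and $C$ contains a large box.

### C. The Box Extends to the Whole Tensor

For a small constant $\zeta>0$, the following holds w.h.p.

> **(E)** For every box $B\ne\mathcal G$ that omits at most $\zeta I$ indices in total, some omitted index occurs in at least $F+1$ distinct sampled entries whose other indices all belong to $B$.

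To prove this, fix a box that omits $u$ indices. At least $u(1-\zeta)^{N-1}J$ entries use exactly one omitted index. If (E) fails for this box, at most $Fu$ of them are sampled.

As long as at most $Fu$ have been found, each draw finds a new one with probability at least $u((1-\zeta)^{N-1}J-F)/I^N$. For small $\zeta$, the corresponding binomial variable has mean at least $(1+\varepsilon/2)\lambda u$. By the Chernoff bound, the failure probability is at most
$$\exp\big(-u\,h((1+\varepsilon/2)\lambda,F)\big)\le I^{-(1+\varepsilon/2)u}.$$
There are at most $(NI)^u$ such boxes. Summing over $u\ge1$ proves (E).

Enlarge the box from Part B to a maximal box $B\subseteq C$. Regarded as a full tensor, $B$ has packing number of order $J$ by Lemma 4. This exceeds $k+d$, so Lemma 2 gives $\rho_k(B)=k\,r(B)$.

Suppose that $B\ne\mathcal G$. Take an index from (E), together with $k$ of its entries. Let $B'$ be the box extended by this index, so that $r(B')=r(B)+1$.

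The derivatives of these $k$ entries with respect to the new factor row form a $k\times k$ matrix. It consists of $k$ distinct monomials evaluated at $k$ generic points, so it is invertible. The entries of $B$ do not involve that row. Thus $B$ and the $k$ entries have rank at least $k\,r(B')\ge\rho_k(B')$. This gives $B'\subseteq C$, contrary to maximality.

Therefore $C=\mathcal G$ and $\rho_{F+1}(\Omega)=(F+1)d$.

### D. Signs and Connectedness

The flat generated by $\Omega$ over $\mathbb F_2$ contains every draw. It is therefore large, by uniform convergence, and it contains a large box. A single entry from (E) extends such a box within the flat. Hence the flat is $\mathcal G$, and $r_2(\Omega)=d$.

Suppose that $\Omega$ splits into $\Omega_1$ and $\Omega_2$, and put $Q_a=\mathrm{cl}_1(\Omega_a)$. The incidence vectors of $Q_1$ and $Q_2$ span independent subspaces. In particular, the two flats are disjoint. Their union is large, by uniform convergence.

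The four corners of a $2\times2$ square in two modes form a minimal dependent set. If they all lie in $Q_1\cup Q_2$, they therefore lie in the same part. This happens w.h.p. for a uniformly random square. So resampling one index of a uniform entry preserves its part w.h.p. Resampling all $N$ indices in turn shows that two independent entries lie in the same part w.h.p. Thus one part, say $Q_1$, is large.

Take a maximal large box $B\subseteq Q_1$. If $B\ne\mathcal G$, then (E) gives two sampled entries at the same omitted index. Neither lies in $\Omega_1$, by maximality, so both lie in $\Omega_2$. Their incidence vectors are independent, but they are dependent modulo the span of $B$. This contradicts the independence of the two spans.

Hence $Q_1=\mathcal G$ and $\Omega_2=\emptyset$. So $\Omega$ is connected, and Lemma 3 proves sufficiency for $F=o(J)$.

### E. Ranks of Order $J$

Keep each entry independently with probability $p=(1+\varepsilon/2)NF/J$. W.h.p. this gives at most $M$ entries. By the case already proved, this sample is $2$-identifying w.h.p. It is therefore connected, with $r_2=d$.

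By Lemma 4, $\mathcal G$ contains $K=\lfloor J/N\rfloor$ disjoint bases. Karger's sampling argument [20] gives
$$\Pr(\tau(\Omega)<b)\le d\,\Pr(\mathrm{Bin}(K,p)<b).\tag{10}$$

We recall the argument. Maintain $b$ disjoint independent sets, initially empty, with sizes $s_1\ge\cdots\ge s_b$. Put $s_0=d$. For the next base, the augmentation property lets us choose successively disjoint subsets of sizes $s_{a-1}-s_a$, the $a$th of which extends the $a$th independent set. Add their sampled elements. The sizes then evolve exactly like the numbers of counters with value at least $a$, among $d$ counters that each increase independently with probability $p$ per round. This proves (10).

Take $b=F+d=(1+o(1))F$. Since $Kp=(1+\varepsilon/2-o(1))F$, the right side of (10) tends to zero. Theorem 2(b) applies.

### F. Necessity

If $NF\ge\lambda$, then $M<Fd$ for large $I$, and the sample is not $F$-identifying.

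Otherwise, $\log I\ge h(\lambda,\lambda/N)$, so $F<\lambda=O(\log I)$. Put $\lambda'=(1-\varepsilon/2)\lambda>F$. Embed the sample w.h.p. in the model that keeps each entry with probability $\lambda'/J$.

By Stirling's formula, a given slice has exactly $F-1$ sampled entries with probability
$$e^{-h(\lambda',F)}I^{-o(1)}\ge I^{-1+\varepsilon/2-o(1)}.$$
The $I$ slices of one mode are independent. So w.h.p. one of them has fewer than $F$ sampled entries. Every base meets every slice, and hence $\tau(\Omega)<F$. ∎

## Appendix F: Proof of Proposition 1

By the proof of Theorem 2(a), the sampled Jacobian has rank $Fd$ at almost every $\theta^\natural$. Let $\mathcal M$ be the manifold of positive column rescalings of $\theta^\natural$ that preserve its terms. Every point of $\mathcal M$ is feasible. Near $\theta^\natural$, the kernel of the Jacobian at a point of $\mathcal M$ is the tangent space of $\mathcal M$.

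Let $G$ be the stochastic gradient in (1), padded with zeros. Its mean is the gradient of a positively weighted sum of squared residuals on $\Omega$.

For $\theta$ near $\theta^\natural$, let $\Delta$ be its displacement from the nearest point of $\mathcal M$. This displacement is orthogonal to the kernel. Taylor expansion gives constants $c,C,R>0$ such that, in the ball of radius $R$ about $\theta^\natural$,
$$\langle\mathbb EG,\Delta\rangle\ge2c\|\Delta\|^2,\qquad\|G\|\le C\|\Delta\|.$$
Projection is nonexpansive. For $\alpha\le\alpha_0=2c/C^2$, it follows that
$$\mathbb E\,\mathrm{dist}(\theta^+,\mathcal M)^2\le(1-4c\alpha+C^2\alpha^2)\|\Delta\|^2\le(1-c\alpha)^2\|\Delta\|^2.$$

Let $Z_s$ be the distance of the $s$th iterate to $\mathcal M$, set to zero once the iterates leave the ball. Then $\mathbb EZ_s\le(1-c\alpha)^sZ_0$.

A step from inside the ball has length at most $\alpha CZ_s$. The expected path length up to exit is therefore at most $CZ_0/c$. From a start within $R/2$ of $\theta^\natural$, the exit probability is at most $2CZ_0/(cR)$. This is below $\delta$ for a sufficiently close start.

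Finally, $\sum_s(1-c\alpha/2)^{-s}Z_s$ has finite mean, so it is finite almost surely. On the event of no exit, the step lengths thus decay geometrically. The iterates converge to a point of $\mathcal M$ at the stated rate. ∎
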